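\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Secrecy Overhead Removes the Tradeoff Between Utility and Mean Delay
in Confidential Multi-hop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study utility maximization in multihop wireless networks whose relays must
not learn the messages they carry. We assume i.i.d.\ fading with bounded rates,
a centralized scheduler and a strictly feasible problem. In this setting,
Sarikaya, Koksal and Ercetin come within $O(1/H)$ of the best utility for fixed
encoding rates, with queues of order $H$, weak secrecy and infinite decoding
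delay. We give an algorithm that comes within $O(1/H)$ of the best utility among
all operating points at which every flow has message rate and secrecy overhead
at least $\rho>0$. Its long-run mean number of admitted but undecoded messages
is $O(1/\rho)$, independently of $H$. If every route visits an untrusted relay
and the optimal rates are positive, a small fixed $\rho$ costs no utility.
Letting $H$ grow with time then attains the exact optimum with bounded mean
decoding delay, while only the backlog of random padding may grow. The leakage
over an infinite session is zero when eavesdroppers overhear whole packets, and
arbitrarily small in total variation when overhearing is noisy. In the first
case, a sharper count of the leakage yields the optimum over all
store-and-forward schemes. Finally, we show that the order $1/\rho$ cannot be
improved in general.
\end{abstract}

\section{Introduction}

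A node that forwards traffic for others is in a position to read it. When relays
may be captured and the end points share no key, the source can still protect
its messages. It mixes them with random data and spreads the result over several
routes, so that no single relay sees anything useful.

Sarikaya, Koksal and Ercetin~\cite{SKE} formulated the resulting control
problem. Their main result~\cite[Theorem 2]{SKE} fixes the fraction $\alpha_s$
of confidential bits in each flow $s$. It gives a backpressure algorithm whose
utility is within $O(1/H)$ of the optimum for these fractions, with mean queue
lengths $O(H)$. Messages are encoded over infinitely many blocks, and only the
rate of leakage vanishes. For finite decoding delay, they allow secrecy outages
and give an algorithm without an optimality guarantee.

The idea behind our improvement can be seen in a diamond network with two
relays. Suppose that random packets $X_1$ and $X_2$ have reached the
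destination, one through each relay. The source sends a message $w$ as follows.

\noindent{\bf (1)} It sends $X_3=w+X_1+X_2$ through one relay and a fresh random
packet $X_4$ through the other.

\noindent{\bf (2)} The destination recovers $w$ when $X_3$ arrives, however late
$X_4$ may be.

\noindent{\bf (3)} Once both have arrived, $X_3+X_4$ serves as the pad for
another message.

Each message still costs two packets, but only one of them is urgent. Thus, even
in a fully loaded network, the urgent traffic has spare capacity equal to the
\emph{secrecy overhead}, the total rate of a flow minus its message rate. We
exploit this in arbitrary topologies with unknown channel statistics. As
in~\cite{SKE}, fading is i.i.d., rates are bounded, scheduling is centralized
and the optimization problem is strictly feasible. Our results are the
following.

\noindent{\bf (a)} We construct a code in which a message is decoded on the
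arrival of a single packet. If eavesdroppers overhear whole packets, and the
packet alphabet is at least as large as the number of eavesdroppers, nothing is
ever leaked. For noisy overhearing, the leakage over the whole infinite session
is arbitrarily small in total variation (Theorem~\ref{thm:code}).

\noindent{\bf (b)} We give a control algorithm that also optimizes the encoding
rates, subject to a lower bound $\rho$ on each message rate and each overhead.
Its utility gap is $O(1/H)$ and its total backlog is $O(H)$ for fixed $\rho$,
but its mean backlog of messages is $O(1/\rho)$ for every $H$. With a growing
$H$ the gap is zero and the last bound is unchanged (Theorem~\ref{thm:main}). A
small $\rho$ costs nothing if every route visits an untrusted relay and the
optimal rates are positive (Proposition~\ref{prop:rho}).

\noindent{\bf (c)} When whole packets are overheard, we charge an eavesdropper
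only once for each packet. No store-and-forward scheme beats the resulting
benchmark, even with weak secrecy and unlimited delay
(Theorem~\ref{thm:converse}). It can give a positive rate where the benchmark
of~\cite{SKE} gives zero.

\noindent{\bf (d)} On a two-hop example, a message backlog of order $1/\rho$ is
necessary near the optimal rate. Without overhead, the linear tradeoff returns
(Theorem~\ref{thm:lower}).

\noindent{\bf Attacker model:} Eavesdroppers are passive, computationally
unbounded and do not collude. They know the code, the channel states and all
control decisions.

Our delay guarantee is a long-run mean, measured from admission to decoding. It
is not a deadline, and messages may arrive out of order. Admissions are withheld
while pads are in short supply, in particular during a start-up period that can
grow with $H$. We do not bound the memory in which the end points keep delivered
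packets.

\section{Related Work}

Wyner's wiretap coding~\cite{Wyner} was combined with utility maximization for
cellular networks in~\cite{KES} and for multihop networks in~\cite{SKE}. For
static networks, secure network coding was introduced in~\cite{CY}, and routing
past adversarial nodes is described by a linear program in~\cite{Che}. Our
Theorem~\ref{thm:converse} is in the spirit of the latter work, with fading,
overhearing and several flows. Sorting packets by the set of nodes that have
heard them is familiar from broadcast erasure channels~\cite{GGT}.

On a single fading link, stored keys and one-time pads are used to serve
delay-sensitive data in~\cite{Khalil,Gungor,Mao}. Keys are generated from
packets that an eavesdropper misses in~\cite{Czap}. The code closest to ours is
that of Basciftci and Koksal~\cite{BK}, who minimize the delivery time of one
message in a two-relay erasure network, keeping a key queue for each relay and
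reusing keys that remain secret. Our code carries these ideas to general
networks. Its analysis uses a greedy choice of coefficients as in~\cite{Jaggi}
and the collision argument of privacy amplification~\cite{BBCM}.

Without secrecy, drift-plus-penalty control has utility gap $O(1/H)$ and delay
$O(H)$~\cite{GNT}. Logarithmic delay is obtained for one-hop networks
in~\cite{Neely06}. For general networks with a unique Lagrange multiplier and a
locally polyhedral dual function, delays $O(\log^2H)$~\cite{HN,LIFO} and
$O(\log H)$~\cite{SN} are known, provided a small part of the traffic is dropped
or left out of the average. All these bounds diverge as the gap vanishes. Ours
does not, covers every admitted message and needs no condition on the dual
function. This is possible because the long queues consist of padding. We borrow
two tools from this literature: measuring the queue vector from a scaled
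Lagrange multiplier~\cite{HN,Neely14}, and weighting the occupancies of finite
buffers by an ingress queue~\cite{GLS,LMS}.

\section{System Model}
\label{sec:model}

There are $M$ flows. Flow $s$ travels from source $s$ through relays to
destination $d_s$; it never re-enters $s$ or leaves $d_s$. The nonempty set $E$
of eavesdroppers consists of untrusted relays and, possibly, nodes that only
listen. A packet is an element of the finite field $\F_q$, and so is a message.
Every source has an unlimited supply of messages.

The channel states $R(t)=(R_{ij}(t))$ in blocks $t=0,1,\dots$ are i.i.d. The
controller observes $R(t)$, but does not know its law. It activates a set of
links permitted by the interference constraints. An active link $(i,j)$ offers
$\lfloor R_{ij}(t)\rfloor$ \emph{positions}, each of which carries one packet
without error. An unused position carries $0$. States and control decisions are
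known to all nodes.

Each flow has at most $n$ buffers, $n\ge1$, located at the relays. In each state
there are finitely many actions. An action assigns $\mu^s_{bc}$ positions to
moving packets of flow $s$ from $b$ to $c$, where $b$ is a buffer or $s$, and
$c$ is a buffer or $d_s$. We write
\[
x_s=\sum_c\mu^s_{sc},\qquad y^s_b=\sum_c\mu^s_{cb}-\sum_c\mu^s_{bc}
\]
for the injection of the source and the net inflow of buffer $b$. The action
also incurs a \emph{charge} $f^s_k\ge0$ for the leakage of flow $s$ to each
$k\in E$. The integer $L$ bounds every charge and the total number of positions
in a block.

The charges of~\cite{SKE} will be called \emph{additive}. There, each flow has
one buffer per relay and each active link serves one flow. Node $k$ is charged
$\min(R_{ik}(t),\mu)$ for every transmission of $\mu$ positions by a node $i$
that it receives or overhears. We consider two models of what $k$ actually
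observes.

\noindent{\bf Packet overhearing:} Each position is heard completely by some
eavesdroppers and not at all by the others. The set of those who hear it is
determined by $R(t)$ and the active links, and includes the receiver if the
receiver is untrusted. Node $k$ hears at most $R_{ik}(t)$ positions of a
transmission of $i$.

In this model we may also use \emph{labelled} charges. Relay $i$ then has, for
each flow, a buffer $(i,G)$ for every $G\subseteq E$, which holds the packets
heard so far by exactly the nodes in $G$. Packets start with the empty label.
Each position on a link $(i,j)$ is left unused or assigned to any buffer at $i$
(to the source, if $i$ is one). If the nodes in $G'$ hear the position, it leads
from $(i,G)$ to $(j,G\cup G')$, or to the destination, and each node in
$G'\setminus G$ is charged one unit. Here $n$ is exponential in $|E|$.

\noindent{\bf Noisy overhearing:} Say that a channel $V$ has \emph{exponent}
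$\ell$ if $V(\cdot|x)\le q^\ell\nu(\cdot)$ for all inputs $x$ and some
probability measure $\nu$. A channel whose input is $\mu$ packets always has
exponent $\mu$. In this model each transmission serves one flow and reaches $k$
through its own channel, with independent noise. The channels may be random and
unknown to the controller. Given the sequence $R(\cdot)$, they are independent
across blocks and of the packet contents, and the sum $\ell^s_k(t)\le L$ of the
exponents for flow $s$ in block $t$ has mean at most $f^s_k(t)$. Any charges
with this property may be used. For Gaussian channels with $N_1$ uses per block,
the additive charges have it after an increase of $O(N_1^{-1/3})$ per channel
use (Appendix~\ref{app:code}). The increase vanishes in the limit
$N_1\to\infty$ taken in~\cite{SKE}.

\section{End-to-End Confidential Encoding}

Fix a flow and omit its index. The source creates packets $X_1,X_2,\dots$ of two
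kinds. A \emph{padding} packet is uniform and independent of everything created
before it. A \emph{ciphertext} carries a plaintext. Let $\cD(t)$ be the set of
indices of the packets, of either kind, delivered before block $t$, and let
$F_k(t)=\sum_{\tau<t}f_k(\tau)$. The $m$th ciphertext may be created in block
$t$ only if
\begin{equation}\label{eq:key}
m\le|\cD(t)|-\max_{k\in E}F_k(t)-\sigma(t),
\end{equation}
where $\sigma(t)$ is a margin. If its plaintext is $w_m$ and its packet index is
$c(m)$, then
\begin{equation}\label{eq:enc}
X_{c(m)}=w_m+\beta_m+\ip{g_m}{X}.
\end{equation}
The offset $\beta_m\in\F_q$ and the vector $g_m$ are public, and $g_m$ is
supported on $\cD(t)$. The destination therefore decodes $w_m$ as soon as
$X_{c(m)}$ arrives.

\begin{theorem}\label{thm:code}
Consider a policy whose decisions are functions of the channel states, which
forwards packets without copying them, and which creates at most $L$ ciphertexts
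per flow and block, always subject to \eqref{eq:key}. The following hold for
every $k\in E$, conditionally on the channel states.

(a) Assume packet overhearing, additive or labelled charges, $q\ge|E|$ and
$\sigma\equiv0$. One can take $\beta_m=0$ and choose $g_m$ causally, with at
most $|E|$ nonzero entries, so that the law of everything $k$ ever observes does
not depend on the plaintexts of the $M$ flows.

(b) Assume noisy overhearing, and draw all $\beta_m$ and $g_m$ independently and
uniformly. For every $\delta>0$ there is $\sigma_0=\sigma_0(\delta,L,M)$ with
the following property. If $\sigma(t)=\sigma_0(t+1)^{2/3}$, then under any two
choices of the plaintexts, the laws of everything $k$ ever observes, including
the coefficients, are within total variation distance $\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:code}. Note that \eqref{eq:key} counts
delivered ciphertexts as material for new pads. For this reason the code
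supports the full rate, injection minus largest charge,
of~\cite[Theorem 1]{SKE}.

\section{Multihop Network Control with Confidentiality and Bounded Mean Delay}

Flow $s$ has a continuous, nondecreasing, concave utility $U_s$ on $(0,L]$,
extended to $0$ by its limit. Put $U(a)=\sum_sU_s(a_s)$. Let $\cZ$ be the
closure of the set of mean vectors $z=(\mu,f)$ of rules that choose a random
action from the current state alone. It is compact and convex. For
$0\le\rho\le L$, set $E_0=E\cup\{0\}$ and $f^s_0=\rho$, and consider the problem
$\mathrm P_\rho$:
\begin{align}
U^*_\rho=\max\ &U(a)\quad\text{over }z\in\cZ,\ a\in[\rho,L]^M\nonumber\\
\text{s.t. }\ &y^s_b\le0&&\text{for all $s$ and all buffers $b$},\label{eq:c1}\\
&a_s+f^s_k-x_s\le0&&\text{for all $s$ and }k\in E_0.\label{eq:c2}
\end{align}
Here $a_s$ is the message rate. Constraint \eqref{eq:c2} is the secrecy
constraint for $k\in E$, and for $k=0$ it asks for an overhead of at least
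$\rho$. Let $y(z,a)$ be the vector of all left-hand sides in \eqref{eq:c1} and
\eqref{eq:c2}. We assume strict feasibility:

\begin{enumerate}
\item[A1.] There are $\epsilon>0$ and $(z^\circ,a^\circ)\in\cZ\times[\rho,L]^M$
such that every entry of $y(z^\circ,a^\circ)$ is at most $-\epsilon$.
\end{enumerate}

For comparison, the problem of~\cite{SKE} uses additive charges and fixed
fractions $\alpha_s$. It maximizes $\sum_sU_s(\alpha_s\xi_s)$ over arrival rates
$\xi_s\le x_s$, subject to \eqref{eq:c1} and $f^s_k\le(1-\alpha_s)\xi_s$. Denote
its value by $U^*(\alpha)$.

\begin{proposition}\label{prop:rho}
Suppose that A1 holds for $\rho=0$. Then it holds for all sufficiently small
$\rho$, with a common $(z^\circ,a^\circ,\epsilon)$, and
$U^*_\rho\ge U^*_0-O(\rho)$. Moreover:

(a) With additive charges, $U^*_\rho\ge U^*(\alpha)$ whenever
$0\le\rho\le\min_s\min(\alpha_s,1-\alpha_s)\xi^*_s$, where $\xi^*$ attains
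$U^*(\alpha)$.

(b) With additive or labelled charges, suppose that every route of every flow
visits an untrusted relay, and let $a^*$ be optimal for $\mathrm P_0$. Then
$U^*_\rho=U^*_0$ whenever $\rho\le\min_sa^*_s/|E|$.
\end{proposition}

The proof is in Appendix~\ref{app:rho}. From now on $\rho>0$, and
$K=\lceil4L^2/\rho\rceil$.

The controller keeps a virtual queue $Q^s_b$ for each constraint \eqref{eq:c1}
and $Z^s_k$ for each constraint \eqref{eq:c2}. We collect them in a vector
$\Theta$. Let $C^s_b(t)$ be the number of ciphertexts of flow $s$ stored at $b$
at the start of block $t$. Define the \emph{heights} $h^s_b=C^s_b/K$ for
buffers, $h^s_s=1$ and $h^s_{d_s}=0$. One more virtual queue $J_s$ per flow
measures whether its ciphertexts are offered enough progress. All queues start
empty, and
\[
\Theta(t+1)=[\Theta(t)+y(t)]^+,\qquad J_s(t+1)=[J_s(t)+e_s(t)]^+ .
\]
Here $y(t)$ is the vector $y$ evaluated at the decisions of block $t$, and
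\begin{equation}\label{eq:e}
e_s=a_s+\frac\rho2-\sum_{b,c}\mu^s_{bc}(h^s_b-h^s_c)
=a_s+\frac\rho2-x_s+\sum_{\text{buffers }b}h^s_by^s_b .
\end{equation}
Define the prices $P^s_s=J_s+\sum_{k\in E_0}Z^s_k$, $P^s_{d_s}=0$, and
$P^s_b=Q^s_b+J_sh^s_b$ for buffers.

\medskip
\noindent{\bf Control Algorithm:} Given weights $H_t>0$, block $t$ consists of
four steps.
\begin{enumerate}
\item[\bf (1)] {\bf Flow control:} Choose $a_s(t)\in[\rho,L]$ to maximize
$H_tU_s(a)-P^s_s(t)a$.

\item[\bf (2)] {\bf Scheduling:} Observe $R(t)$ and choose an action that
maximizes
\[
\sum_s\Big[\sum_{b,c}\mu^s_{bc}\big(P^s_b(t)-P^s_c(t)\big)
-\sum_{k\in E}Z^s_k(t)f^s_k\Big].
\]

\item[\bf (3)] {\bf Forwarding:} Call the pair $(b,c)$ \emph{open} for flow $s$
if $h^s_b(t)-h^s_c(t)\ge L/K$. Fill the positions of open pairs with
ciphertexts, oldest first, as far as they are available. Fill all remaining
assigned positions with padding, as far as it is available. Relays use only the
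packets present at the start of the block. Sources create padding on demand.

\item[\bf (4)] {\bf Admission:} Source $s$ makes
$\lfloor\sum_{\tau\le t}a_s(\tau)\rfloor-\lfloor\sum_{\tau<t}a_s(\tau)\rfloor$
requests. A request creates the next ciphertext if \eqref{eq:key} allows it, and
is refused otherwise. The $m$th ciphertext admits a new message unless $m$ is a
perfect square. In that case it repeats the oldest admitted but undecoded
message, or carries $0$ if there is none.
\end{enumerate}
Ties are broken by a fixed rule, and $\sigma$ is one of the two margins of
Theorem~\ref{thm:code}. The algorithm meets the conditions on the policy in that
theorem, and so inherits its secrecy guarantees.

\medskip
\noindent{\bf Optimality of the Algorithm:} Let $N_s(t)$ be the number of
messages of flow $s$ admitted but not decoded before block $t$, including those
waiting at the source. Let $D_s(t)$ be the number of distinct messages decoded
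before block $t$.

\begin{theorem}\label{thm:main}
Let $\rho>0$ satisfy A1, and put $B=(2|E|+7)ML^2$ and $\bar U=U(L,\dots,L)$. For
every constant weight $H_t=H>0$,
\begin{align}
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E U(a(t))&\ge U^*_\rho-\frac BH,
\label{eq:util}\\
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_s\E N_s(t)&\le\frac{2B+10MnL^2}{\rho},
\label{eq:delay}\\
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|\Theta(t)\|_1
&\le\frac{B+H(\bar U-U(a^\circ))}{\epsilon}.\label{eq:total}
\end{align}
Buffer $b$ of flow $s$ always holds at most $Q^s_b(t)+K+L$ packets, of which at
most $K$ are ciphertexts. Every admitted message is decoded with probability
one, and
\begin{equation}\label{eq:rate}
\E\Big|D_s(T)-\sum_{t<T}a_s(t)\Big|=o(T).
\end{equation}
For $H_t=(t+1)^{1/3}$, the right-hand side of \eqref{eq:util} becomes
$U^*_\rho$, the bound \eqref{eq:total} is replaced by
$\E\|\Theta(t)\|_1=O(\sqrt t)$, and all other conclusions are unchanged.
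\end{theorem}

The proof is in Appendix~\ref{app:main}. By \eqref{eq:rate} and concavity, the
utility bound also holds for the delivered rates $\E D_s(T)/T$. The mean
decoding delay of flow $s$ is its total waiting time per decoded message,
$\limsup_T\sum_{t<T}\E N_s(t)/\E D_s(T)$. It is at most the bound in
\eqref{eq:delay} divided by the long-run rate of the flow, which is at least
$\rho$. This gives a bound that depends neither on $H$ nor on the channel law
or the utilities.

If $0<\alpha_s<1$ and $\xi^*_s>0$ for all $s$, Proposition~\ref{prop:rho}(a)
allows a fixed $\rho$. Theorem~\ref{thm:main} then retains the $O(1/H)$ and
$O(H)$ guarantees of~\cite[Theorem 2]{SKE}, and replaces its infinite decoding
delay by a constant mean delay. In the remaining cases, the choice $\rho=1/H$
with $H$ large still gives utility $U^*_0-O(1/H)$ with all mean backlogs $O(H)$.

\section{Limits on Rate and Delay}

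\subsection{Optimality Among Store-and-Forward Schemes}

Assume packet overhearing. In a \emph{store-and-forward scheme} over $T$ blocks,
source $s$ forms its packets from its data $W_s$ by an arbitrary randomized
encoder. Relays send only unaltered packets that were addressed to them, but may
copy or drop them. The destination decodes from the packets $X_{\cD_s}$
addressed to it. Schedules may even depend on future states. The record $\Gamma$
of states, schedules and packet movements is public. Let $Y_k$ be the
observation of $k$, and measure entropy $\mathsf H$ and mutual information
$\mathsf I$ in base $q$.

\begin{theorem}\label{thm:converse}
Under packet overhearing, suppose that a sequence of store-and-forward schemes
satisfies $\mathsf H(W_s|X_{\cD_s},\Gamma)=o(T)$ and
$\mathsf I(W_s;Y_k|\Gamma)=o(T)$ for all $s$ and $k\in E$. For every limit point
$a$ of the rate vectors $(\mathsf H(W_s|\Gamma)/T)_s$ there is $z$ such that
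$(z,a)$ is feasible for $\mathrm P_0$ with labelled charges. In particular,
$U(a)\le U^*_0$.
\end{theorem}

The proof is in Appendix~\ref{app:limits}. Suppose that the labelled problem is
strictly feasible, every route visits an untrusted relay, the optimal rates are
positive and $q\ge|E|$. With a small fixed $\rho$ and $H_t=(t+1)^{1/3}$, our
algorithm then attains the best utility of all store-and-forward schemes, with
zero leakage and bounded mean delay.

Labels can matter greatly. Take two routes $s\to1\to2\to d$ and $s\to3\to4\to d$
with all relays untrusted and one active link per block. In each block exactly
one of $(s,1)$ and $(s,3)$, chosen uniformly, has rate one, and the other has
rate zero. The remaining route links and the reverse links $(2,1)$ and $(4,3)$
always have rate one. With additive charges, relay $1$ is charged both when it
receives and when it overhears relay $2$. By \eqref{eq:c1},
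$f_1\ge\mu_{s1}+\mu_{2d}\ge2\mu_{s1}$, and likewise $f_3\ge2\mu_{s3}$. Thus
$\max_kf_k\ge x_s$, and the confidential rate in~\cite{SKE} is zero for every
$\alpha$. With labelled charges, giving each route link a sixth of the blocks
yields $x_s=1/3$ and $f_k=1/6$, so rate $1/6$ is feasible.

\subsection{Necessity of the Overhead}

Consider one flow $s\to1\to d$ with a trusted relay and one listener. In each
block exactly one of the two links has rate one, each with probability $1/2$,
and the other has rate zero. The listener hears only the first link, and the
probability that this link is both on and heard is $\rho\le1/8$. For $U(a)=a$ we
have $U^*_0=U^*_\rho=1/2-\rho$. Assumption A1 holds: take $a=\rho$, and use
three quarters of the opportunities on the first link and all of those on the
second.

\begin{theorem}\label{thm:lower}
In this network, consider any zero-error scheme, with arbitrary coding at the
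source and the relay, whose admission and decoding times depend only on the
channel states and which uses no message before admitting it. If
$0<\eta\le1/8$ and $\liminf_T\E D_s(T)/T\ge1/2-\eta$, then
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E N_s(t)\ge\frac1{128\,\eta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:limits}. Taking $\eta=\rho+B/H$, with
$\rho<1/8$ and $H$ large, shows that the order $1/\rho$ in \eqref{eq:delay} is
optimal. For $\rho=0$, a gap $O(1/H)$ forces a message backlog of order $H$.

\section{Conclusion}

The randomness that a source must add for secrecy need not arrive on time. Using
this freedom, we obtained the optimal utility with a bounded mean decoding delay
and without secrecy outages, for strictly feasible problems in which some
optimal operating point gives every flow a positive rate and a positive
overhead. When whole packets are overheard, this utility is the best that
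store-and-forward relays allow. Deadlines for individual messages, bounded
memory at the end points and distributed scheduling remain open.

\begin{thebibliography}{99}
\bibitem{SKE} Y.~Sarikaya, C.~E. Koksal, and O.~Ercetin, ``Dynamic network
control for confidential multi-hop communications,'' \emph{IEEE/ACM Trans.
Netw.}, vol.~24, no.~2, pp.~1181--1195, 2016; arXiv:1301.1002.
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech.
J.}, vol.~54, no.~8, 1975.
\bibitem{KES} C.~E. Koksal, O.~Ercetin, and Y.~Sarikaya, ``Control of wireless
networks with secrecy,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, no.~1, 2013.
\bibitem{CY} N.~Cai and R.~Yeung, ``Secure network coding,'' in \emph{Proc. IEEE
ISIT}, 2002.
\bibitem{Che} P.~H. Che, M.~Chen, T.~Ho, S.~Jaggi, and M.~Langberg, ``Routing
for security in networks with adversarial nodes,'' arXiv:1303.0141.
\bibitem{GGT} M.~Gatzianas, L.~Georgiadis, and L.~Tassiulas, ``Multiuser
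broadcast erasure channel with feedback: capacity and algorithms,'' \emph{IEEE
Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Khalil} K.~Khalil, O.~O. Koyluoglu, H.~El Gamal, and M.~Youssef,
``Opportunistic secrecy with a strict delay constraint,'' arXiv:0907.3341.
\bibitem{Gungor} O.~Gungor, J.~Tan, C.~E. Koksal, H.~El Gamal, and N.~B. Shroff,
``Secrecy outage capacity of fading channels,'' arXiv:1112.2791.
\bibitem{Mao} Z.~Mao, C.~E. Koksal, and N.~B. Shroff, ``Achieving full secrecy
rate with low packet delays: An optimal control approach,'' \emph{IEEE J. Sel.
Areas Commun.}, vol.~31, 2013.
\bibitem{Czap} L.~Czap, V.~M. Prabhakaran, C.~Fragouli, and S.~Diggavi, ``Secret
communication over broadcast erasure channels with state-feedback,''
arXiv:1408.1800.
\bibitem{BK} Y.~O. Basciftci and C.~E. Koksal, ``Delay optimal secrecy in
two-relay network,'' arXiv:1410.4896.
\bibitem{Jaggi} S.~Jaggi \emph{et al.}, ``Polynomial time algorithms for
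multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51,
2005.
\bibitem{BBCM} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer,
``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
1995.
\bibitem{GNT} L.~Georgiadis, M.~J. Neely, and L.~Tassiulas, ``Resource
allocation and cross-layer control in wireless networks,'' \emph{Found. Trends
Netw.}, vol.~1, no.~1, 2006.
\bibitem{Neely06} M.~J. Neely, ``Super-fast delay tradeoffs for utility optimal
fair scheduling in wireless networks,'' \emph{IEEE J. Sel. Areas Commun.},
vol.~24, 2006.
\bibitem{HN} L.~Huang and M.~J. Neely, ``Delay reduction via Lagrange
multipliers in stochastic network optimization,'' arXiv:0904.3795.
\bibitem{LIFO} L.~Huang, S.~Moeller, M.~J. Neely, and B.~Krishnamachari,
``LIFO-backpressure achieves near optimal utility-delay tradeoff,''
arXiv:1008.4895.
\bibitem{SN} S.~Supittayapornpong and M.~J. Neely, ``Achieving
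utility-delay-reliability tradeoff in stochastic network optimization with
finite buffers,'' arXiv:1501.03457.
\bibitem{Neely14} M.~J. Neely, ``A simple convergence time analysis of
drift-plus-penalty for stochastic optimization and convex programs,''
arXiv:1412.0791.
\bibitem{GLS} P.~Giaccone, E.~Leonardi, and D.~Shah, ``Throughput region of
finite-buffered networks,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~18,
2007.
\bibitem{LMS} L.~B. Le, E.~Modiano, and N.~B. Shroff, ``Optimal control of
wireless networks with finite buffers,'' \emph{IEEE/ACM Trans. Netw.}, vol.~20,
2012.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:code}}
\label{app:code}

Condition on the channel states, which fixes all decisions, and fix the
plaintexts. It suffices to prove each claim for the observation up to a finite
time $T$, uniformly in $T$. Different flows use independent randomness, so we
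first treat one flow. Let $X$ be the vector of its packets created before $T$.
Let $r_m$ be the $c(m)$th unit vector minus $g_m$, so that \eqref{eq:enc} reads
$\ip{r_m}{X}=w_m+\beta_m$.

\emph{Part (a).} With either kind of charge, $k$ hears at most $F_k(t)$ distinct
packets before block $t$. List the delivered packets that $k$ has not heard in
order of delivery, breaking ties by index, as $i_k(1),i_k(2),\dots$. A delivered
packet is not transmitted again, so $k$ never hears these packets. By
\eqref{eq:key}, the first $m$ of them have been delivered when the $m$th
ciphertext is created.

Let $A_{k,m}$ be the matrix with rows $r_1,\dots,r_m$ and columns
$i_k(1),\dots,i_k(m)$, with $\det A_{k,0}=1$. We choose $g_m$ inductively so
that every $A_{k,m}$ is invertible. Restrict its support to
$I=\{i_k(m):k\in E\}$. The index $c(m)$ is not a column of $A_{k,m}$, so
$\det A_{k,m}$ is a linear form in $g_m\in\F_q^I$. The coefficient of the entry
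$i_k(m)$ in this form is $-\det A_{k,m-1}\ne0$. The kernels of the $|E|$ forms
together contain at most $|E|(q^{|I|-1}-1)+1<q^{|I|}$ vectors. Take for $g_m$
any vector outside them.

Suppose that $m$ ciphertexts are created before $T$. The values of the padding
packets correspond bijectively to the solutions of $\ip{r_l}{X}=w_l$, $l\le m$.
Hence $X$ is uniform on this solution set. As $A_{k,m}$ is invertible, every
assignment of the coordinates other than $i_k(1),\dots,i_k(m)$ extends to
exactly one solution. These coordinates are thus jointly uniform, whatever the
plaintexts, and they include all that $k$ hears. Independence of the flows
completes the proof of (a).

\emph{Part (b).} By Hoeffding's inequality, the event
\begin{equation}\label{eq:good}
\sum_{\tau<t}\ell_k(\tau)\le F_k(t)+\sigma(t)/2\quad\text{for all }t
\end{equation}
fails with probability at most
$\delta_1=\sum_{t\ge1}\exp(-\sigma_0^2t^{1/3}/(2L^2))$. Reveal the channels to
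$k$, and condition on a realization of them that satisfies \eqref{eq:good}. Let
$Y$ be their outputs.

Given $g=(g_m)$, the map from the padding and the offsets to $X$ is a bijection.
So $X$ is uniform, and $(X,Y)$ is independent of $g$, with a law that does not
depend on the plaintexts. The observation of $k$ is $(Y,g,\beta)$, where
$\beta_m=\ip{r_m}{X}-w_m$. Let $\Delta$ be its total variation distance from
$(Y,g,\beta')$, where $\beta'$ is uniform and independent. The law of the latter
triple does not depend on the plaintexts. Let $\chi$ be a nontrivial additive
character of $\F_q$. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:fourier}
4\Delta^2\le\sum_{u\ne0}\E\Big|\E\big[\chi(\ip{v_u}{X})\,\big|\,Y,g\big]\Big|^2,
\qquad v_u=\sum_lu_lr_l .
\end{equation}

Fix $u$, and let $m$ be its last nonzero coordinate. Let $t_m$ be the block in
which the $m$th ciphertext is created, and put $\cD=\cD(t_m)$. By Jensen's
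inequality, the term of $u$ does not decrease if we also condition on
$X_{\cD^c}$. Because of the summand $-u_mg_m$, the restriction of $v_u$ to $\cD$
is uniform, and it is independent of $(X,Y)$. By Parseval's identity, the term
is therefore at most
\[
\E\sum_x\Pr(X_\cD=x\mid Y,X_{\cD^c})^2
\le\E\max_x\Pr(X_\cD=x\mid Y,X_{\cD^c}).
\]
Transmissions from block $t_m$ on involve only $X_{\cD^c}$, so their outputs can
be dropped from the conditioning. The earlier ones form a channel with exponent
$\ell=\sum_{\tau<t_m}\ell_k(\tau)$. Since $X_\cD$ is uniform given $X_{\cD^c}$,
the probability of guessing it, which is the right-hand side, is at most
$q^{\ell-|\cD|}$. By \eqref{eq:key} and \eqref{eq:good}, this is at most
$q^{-m-\sigma(t_m)/2}$.

Fewer than $q^m$ vectors $u$ have $m$ as their last nonzero coordinate, and each
block creates at most $L$ ciphertexts. Thus \eqref{eq:fourier} gives
$2\Delta\le\delta_2=(L\sum_{t\ge0}2^{-\sigma(t)/2})^{1/2}$. Given the channels,
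the observations of different flows are independent. The distance between the
full observations under two choices of plaintexts is hence at most
$M(\delta_1+\delta_2)$. This does not depend on $T$, and tends to zero as
$\sigma_0\to\infty$. \hfill$\blacksquare$

\emph{Gaussian channels.} We verify the claim made in Section~\ref{sec:model}.
Let $k$ receive $\mathbf x+\mathbf n\in\mathbb C^{N_1}$, where
$\|\mathbf x\|^2\le\gamma N_1$ and $\mathbf n$ is standard complex Gaussian, so
that $R_{ik}=N_1\log_q(1+\gamma)$. Let $\nu$ be centered complex Gaussian with
variance $1+\gamma$ per coordinate. Then
\[
\ln\frac{dV(\cdot|\mathbf x)}{d\nu}(\mathbf x+\mathbf n)-N_1\ln(1+\gamma)
=\frac{\|\mathbf x+\mathbf n\|^2}{1+\gamma}-\|\mathbf n\|^2 .
\]
The right-hand side has nonpositive mean and variance
$(2\|\mathbf x\|^2+\gamma^2N_1)/(1+\gamma)^2\le N_1$. It exceeds $N_1^{2/3}$
with probability at most $p=N_1^{-1/3}$. Let $V'$ be $V$ conditioned on the
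complementary event. Then $V=(1-p)V'+pV''$ for some channel $V''$, so $V$ is a
random choice between $V'$ and $V''$, made independently of the input. For fixed
$q$, the channel $V'$ has exponent $R_{ik}+O(N_1^{2/3})$, and both channels have
exponent $\mu=O(N_1)$. The mean exponent is at most
$\min(R_{ik},\mu)+O(N_1^{2/3})$, as claimed.

\section{Proof of Proposition~\ref{prop:rho}}
\label{app:rho}

Take a point satisfying A1 for $\rho=0$, with margin $3\rho_0$, and replace all
its message rates by $\rho_0$. The new point $(z^\circ,a^\circ)$ satisfies A1
with margin $\rho_0$ for every $\rho\le\rho_0$. Its mixture, with weight
$\rho/\rho_0$, with an optimum of $\mathrm P_0$ is feasible for
$\mathrm P_\rho$. Concavity gives
$U^*_\rho\ge U^*_0-(\rho/\rho_0)(U^*_0-U(a^\circ))$.

For (a), set $a_s=\alpha_s\xi^*_s\ge\rho$. Then
$f^s_k\le(1-\alpha_s)\xi^*_s$ for all $k\in E_0$, which implies \eqref{eq:c2}.

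For (b), fix $s$ and an optimum $(z,a^*)$. Consider the set formed by $s$ and
the buffers at trusted relays that can be reached from $s$ through trusted
relays only. With labelled charges, include only the buffers with empty label.
Summing \eqref{eq:c1} over these buffers shows that positions leave the set at
rate at least $x_s$. By hypothesis, none of them leads to $d_s$. Each therefore
enters an untrusted relay or acquires a label, and contributes at least one unit
of charge. Hence $\max_{k\in E}f^s_k\ge x_s/|E|\ge a^*_s/|E|\ge\rho$. So
\eqref{eq:c2} holds for $k=0$ too, and $(z,a^*)$ is feasible for
$\mathrm P_\rho$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first bound the real queues by the virtual ones, and then analyze the drift
of the latter.

\begin{lemma}\label{lem:path}
For each flow $s$, on every sample path:

(i) every buffer has $C^s_b(t)\le K$, so that $0\le h^s_b(t)\le1$;

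(ii) $N_s(t)\le J_s(t)+2L+3nK/2$;

(iii) buffer $b$ holds at most $Q^s_b(t)+K+L$ packets;

(iv) at most $\max_{t\le T}\|\Theta(t)\|_1+\sigma(T)+n(K+L)+L+1$ requests are
refused up to block $T$.
\end{lemma}

\noindent{\bf Proof:} We omit the superscript $s$.

(i) Buffer $c$ receives ciphertexts only through open pairs. By induction, this
requires $h_c\le1-L/K$, that is, $C_c\le K-L$. At most $L$ packets arrive in a
block.

(ii) Let $\varphi(t)$ be the fractional part of $\sum_{\tau<t}a_s(\tau)$, and
put
\[
\Psi(t)=C_s(t)+\varphi(t)+\frac1{2K}\sum_{\text{buffers }b}C_b(t)^2 .
\]
We claim that $\Psi(t)\le J_s(t)+2L+nK/2$. This holds for $t=0$. If $C_s(t)<L$,
then $C_s(t+1)+\varphi(t+1)\le2L$, and the claim for $t+1$ follows from (i).

Suppose that $C_s(t)\ge L$. A buffer $b$ with an open pair $(b,c)$ also has
$C_b(t)=Kh_b(t)\ge L$. Thus all positions of open pairs carry ciphertexts, and
no other positions do. The squares of the increments of the $C_b$ sum to at most
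$2L^2$ over the buffers. Expanding the squares in $\Psi$, we get
\begin{align*}
\Psi(t+1)-\Psi(t)
&\le a_s-\sum_{(b,c)\text{ open}}\mu_{bc}(h_b-h_c)+\frac{L^2}K\\
&\le a_s-\sum_{b,c}\mu_{bc}(h_b-h_c)+\frac{2L^2}K
\ \le\ e_s(t)\ \le\ J_s(t+1)-J_s(t).
\end{align*}
The second inequality holds because the other pairs have $h_b-h_c<L/K$ and at
most $L$ positions in total. The third uses $2L^2/K\le\rho/2$. This proves the
claim. Each undecoded message has its own ciphertext in the system, so
$N_s\le C_s+nK\le\Psi+nK$.

(iii) If all positions assigned to leave $b$ are filled, its content grows by at
most $y_b(t)\le Q_b(t+1)-Q_b(t)$. Otherwise $b$ has run out of padding, and
holds at most $K+L$ packets after the block. Induction gives (iii).

(iv) The source fills all its assigned positions, so (iii) gives
\[
|\cD(t)|\ge\sum_{\tau<t}x_s(\tau)-\sum_bQ_b(t)-n(K+L).
\]
Also $Z_k(t)\ge\sum_{\tau<t}(a_s(\tau)+f_k(\tau)-x_s(\tau))$. The right-hand
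side of \eqref{eq:key} is therefore at least
\[
\sum_{\tau<t}a_s(\tau)-\|\Theta(t)\|_1-n(K+L)-\sigma(t).
\]
If a request is refused in block $t$, the number of ciphertexts created so far,
plus one, exceeds this quantity. The number of requests through block $t$ is at
most $\sum_{\tau<t}a_s(\tau)+L$. Apply this to the last refusal up to block $T$.
\hfill$\blacksquare$

\medskip
By A1 and Lagrange duality, there is a vector $\lambda\ge0$ such that
\begin{equation}\label{eq:lag}
U(a)-U^*_\rho\le\ip{\lambda}{y(z,a)}\qquad
\text{for all }(z,a)\in\cZ\times[\rho,L]^M .
\end{equation}
Write $\zeta=(\Theta,J)$ and $\Lambda=(\lambda,0)$. Let $\E_t$ denote
expectation given $R(0),\dots,R(t-1)$, and let $\|\cdot\|$ be the Euclidean
norm.

\begin{lemma}\label{lem:drift}
For every feasible point $(z,a)$ of $\mathrm P_\rho$,
\begin{equation}\label{eq:d1}
\tfrac12\E_t\|\zeta(t+1)\|^2-\tfrac12\|\zeta(t)\|^2
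\le B+H_t\big(U(a(t))-U(a)\big)+\ip{\Theta(t)}{y(z,a)} .
\end{equation}
Furthermore,
\begin{equation}\label{eq:d2}
\E_t\|\zeta(t+1)-H_t\Lambda\|^2
\le\|\zeta(t)-H_t\Lambda\|^2+2B-\rho\|J(t)\|_1 .
\end{equation}
\end{lemma}

\noindent{\bf Proof:} Let $u(t)=(y(t),e(t))$ and $\bar u=\E_tu(t)$. The squares
of the buffer entries of $u(t)$ sum to at most $2L^2$. Each of the $M(|E|+1)$
entries from \eqref{eq:c2} is at most $2L$ in absolute value, and
$|e_s|\le5L/2$. Hence $\|u(t)\|^2\le2B$. Projection onto the nonnegative orthant
is nonexpansive, so for every fixed $\theta\ge0$,
\begin{equation}\label{eq:proj}
\E_t\|\zeta(t+1)-\theta\|^2
\le\|\zeta(t)-\theta\|^2+2\ip{\zeta(t)-\theta}{\bar u}+2B .
\end{equation}

Steps (1) and (2) maximize $H_tU(a)-\ip{\zeta(t)}{u}$ in every channel state.
The quantities $\zeta(t)$, $h(t)$ and $a(t)$ are determined by the past, and
$R(t)$ is independent of it. So the conditional mean of the maximized expression
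is at least its value at any $(z,a)\in\cZ\times[\rho,L]^M$, with the heights
held at $h(t)$. If $(z,a)$ is feasible, then $y^s_b\le0$ and $a_s-x_s\le-\rho$.
Since the heights are nonnegative, \eqref{eq:e} gives $e_s\le-\rho/2$ at this
point. Consequently,
\begin{equation}\label{eq:mw}
\ip{\zeta(t)}{\bar u}\le H_t\big(U(a(t))-U(a)\big)+\ip{\Theta(t)}{y(z,a)}
-\frac\rho2\|J(t)\|_1 .
\end{equation}
Together with \eqref{eq:proj} for $\theta=0$, this proves \eqref{eq:d1}.

Now let $(z,a)$ be optimal. The conditional mean of the action in block $t$ lies
in $\cZ$, so \eqref{eq:lag} gives $U(a(t))-U^*_\rho\le\ip{\Lambda}{\bar u}$.
Substituting this in \eqref{eq:mw}, and using $y(z,a)\le0$, we obtain
\[
\ip{\zeta(t)-H_t\Lambda}{\bar u}\le-\frac\rho2\|J(t)\|_1 .
\]
Together with \eqref{eq:proj} for $\theta=H_t\Lambda$, this proves
\eqref{eq:d2}. \hfill$\blacksquare$

\medskip
We now prove the theorem for both choices of $H_t$.

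\emph{Utility.} Let $V_t=\frac12\E\|\zeta(t)\|^2$. At an optimal point,
\eqref{eq:d1} gives
\[
\E U(a(t))\ge U^*_\rho-\frac B{H_t}+\frac{V_{t+1}-V_t}{H_t}.
\]
Since $V_0=0$, $V_t\ge0$ and $H_t$ is nondecreasing, summation by parts shows
that $\sum_{t<T}(V_{t+1}-V_t)/H_t\ge0$. This proves \eqref{eq:util}. For
$H_t=(t+1)^{1/3}$ the average of $B/H_t$ tends to zero.

\emph{Total backlog.} For constant $H$, apply \eqref{eq:d1} at
$(z^\circ,a^\circ)$. Its right-hand side is at most
$B+H(\bar U-U(a^\circ))-\epsilon\|\Theta(t)\|_1$. Taking expectations and
summing proves \eqref{eq:total}. The bounds on the buffers are
Lemma~\ref{lem:path}(i) and (iii).

\emph{Message backlog.} Let $v_t=(\E\|\zeta(t)-H_t\Lambda\|^2)^{1/2}$. By
\eqref{eq:d2} and Minkowski's inequality,
\begin{equation}\label{eq:v}
v_{t+1}\le\big(v_t^2+2B-\rho\,\E\|J(t)\|_1\big)^{1/2}+(H_{t+1}-H_t)\|\Lambda\| .
\end{equation}
Induction gives $v_t\le\sqrt{2Bt}+H_t\|\Lambda\|$, and hence
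\begin{equation}\label{eq:sqrt}
\E\|\zeta(t)\|_1=O(\sqrt t).
\end{equation}
Since $H_{t+1}-H_t=O(t^{-2/3})$, squaring \eqref{eq:v} gives
\[
v_{t+1}^2\le v_t^2+2B-\rho\,\E\|J(t)\|_1+O(t^{-1/6}).
\]
Summing, we find that $\limsup_TT^{-1}\sum_{t<T}\E\|J(t)\|_1\le2B/\rho$. As
$\rho\le L$, we have $K\le5L^2/\rho$ and $2L+3nK/2\le10nL^2/\rho$.
Lemma~\ref{lem:path}(ii) now yields \eqref{eq:delay}.

\emph{Delivered rate.} The process $\|\Theta(t)\|_1$ has bounded increments.
Sampling it at $j$ evenly spaced times and using \eqref{eq:sqrt} gives
$\E\max_{t\le T}\|\Theta(t)\|_1=O(T/j+j\sqrt T)$. This is $o(T)$ for
$j=\lceil T^{1/4}\rceil$. By Lemma~\ref{lem:path}(iv), the expected number of
refusals is $o(T)$. The difference $\sum_{t<T}a_s(t)-D_s(T)$ is the sum of four
nonnegative terms: a fractional part, the number of refusals, the number of
ciphertexts with square index, and $N_s(T)$. The third is at most $\sqrt{LT}$.
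The fourth has mean $O(\sqrt T)$ by Lemma~\ref{lem:path}(ii) and
\eqref{eq:sqrt}. This proves \eqref{eq:rate}.

\emph{Every message is decoded.} Since $a_s(t)\ge\rho$, \eqref{eq:rate} shows
that $D_s(T)\to\infty$ in probability, and by monotonicity almost surely. On
this event infinitely many ciphertexts leave the source. They leave in order, so
each of them does. The relays never hold more than $nK$ of them, so at most $nK$
remain undelivered forever. Suppose that some message is never decoded, and take
the oldest such message. From some time on, every ciphertext with square index
repeats it. There are infinitely many of these, so one is delivered, a
contradiction. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:converse} and~\ref{thm:lower}}
\label{app:limits}

\noindent{\bf Proof of Theorem~\ref{thm:converse}:} For each distinct delivered
packet, keep one chain of transmissions that brings it from its source to its
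destination. Declare all other positions unused, and keep the sets of active
links. Label each packet along its chain by the eavesdroppers that have heard it
on that chain. This defines a labelled action in every block.

Let $t$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. The
state $R(t)$ has the given channel law, and the conditional law of the action of
block $t$ given $R(t)$ is a randomized rule. Its mean $z_T$ thus lies in $\cZ$.
Every chain that enters a buffer leaves it, so $z_T$ satisfies \eqref{eq:c1}
with equality. At $z_T$ we have $Tx_s=\E|\cD_s|$, and $Tf^s_k$ is at most the
mean number of packets of $\cD_s$ that $k$ hears in the original scheme.
Therefore
\begin{align*}
\mathsf H(W_s|\Gamma)
&\le\mathsf I(W_s;Y_k|\Gamma)+\mathsf H(X_{\cD_s}|Y_k,\Gamma)
+\mathsf H(W_s|X_{\cD_s},\Gamma)\\
&\le T(x_s-f^s_k)+o(T).
\end{align*}
Divide by $T$, and pass to a subsequence along which the rates converge to $a$
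and $z_T$ converges in the compact set $\cZ$. This gives \eqref{eq:c2} for
$k\in E$. The constraint for $k=0$ and the bound $a_s\le L$ follow, because
$\rho=0$, $f^s_k\ge0$ and $x_s\le L$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:lower}:} Let
$j=\lfloor1/(8\eta)\rfloor\ge1/(16\eta)$, and consider the blocks
$t,\dots,t+j^2-1$. Let $S$ be the number of them in which the first link is on.
Fix the channel states, all private randomness, and all messages except those
that are both admitted and decoded in this window. What the relay and the
destination hold at time $t$ is then fixed. The remaining messages are
determined by the $S$ symbols on the first link, and also by the $j^2-S$ symbols
on the second. Their number is thus at most $\min(S,j^2-S)=j^2/2-|S'|$, where
$S'=S-j^2/2$.

We have $\E S'^2=j^2/4$ and $\E S'^4\le3j^4/16$. By H\"older's inequality,
$\E|S'|\ge(\E S'^2)^{3/2}/(\E S'^4)^{1/2}\ge j/4$. Hence $\E N_s(t+j^2)$ is at
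least the mean number of admissions in the window, minus $j^2/2$, plus $j/4$.
The long-run admission rate is at least $1/2-\eta$. Averaging over $t$ gives
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E N_s(t)
\ge\frac j4-\eta j^2\ge\frac j8\ge\frac1{128\,\eta}.
\]
\hfill$\blacksquare$

\end{document}
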